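\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bu}{\mathbf u}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\sK}{\mathsf K}
\newcommand{\sG}{\mathsf G}
\newcommand{\sL}{\mathsf L}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Strong approximation for high-dimensional SGD]{Strong approximation for high-dimensional SGD:\\ Long times and growing families of summary statistics}
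\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ben Arous, Gheissari and Jagannath proved that a fixed, asymptotically closed family of summary statistics of online SGD with step-size $\delta$ converges weakly, over $O(\delta^{-1})$ steps, to an ODE or an SDE. We strengthen this to a non-asymptotic pathwise coupling. It needs only a moment of order $p>2$ of the increments, and it lets the number of statistics grow polynomially in $1/\delta$. When the noise acts in the directions that the drift does not contract, the error has no exponential growth in time. With four moments and the natural rate of closure, one small-noise diffusion then follows a fixed family to within $o(\sqrt\delta)$ for $o(\delta^{-2}/\log^4(1/\delta))$ steps, through all of its ballistic and diffusive phases. The horizon and the accuracy are optimal up to logarithms. We apply this to matrix PCA and to two-layer networks for Gaussian mixtures. Using $O(\log n)$ statistics, we also follow single-index models with general data covariance, at the scale of their fluctuations, for $n^{3/2-o(1)}$ steps.
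\end{abstract}

\maketitle

\part{Introduction and main results}

\section{Introduction}

In high dimensions, stochastic gradient descent (SGD) is usually studied through a few functions of its iterates, such as norms and correlations with a ground truth. This point of view goes back to Saad and Solla \cite{SS}. A general limit theorem was proved by Ben Arous, Gheissari and Jagannath \cite[Theorem 2.3]{BGJ}. They consider a fixed number of such \emph{summary statistics}, whose drift and covariance are asymptotically functions of the statistics themselves. Under moment and smoothness conditions, these converge weakly to the solution of a differential equation, the \emph{effective dynamics}, over $O(\delta^{-1})$ steps of size $\delta$. The limit is an ODE for macroscopic statistics. It is an SDE for statistics magnified by $\delta^{-1/2}$ about a fixed point of that ODE.

Two features restrict the use of this theorem. The first is its time scale. Leaving a saddle from a random start takes order $\delta^{-1}\log(1/\delta)$ steps, and near a bifurcation it takes polynomially longer. The diffusive limit ends before the ballistic limit begins. Joining the two, and rescaling time, are left open in \cite[Sections 2.2 and 3.3]{BGJ}. The second is that the family has a fixed size. For data with covariance $K$, the equation for $x\cdot K^jx$ involves $x\cdot K^{j+1}x$, so the natural hierarchy does not terminate.

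The theorem has since been applied to single-index models \cite{Ran}, and extended to momentum and adaptive step-sizes \cite{JJS} and to non-Gaussian data \cite{GJ}. These limits are on bounded time intervals, although \cite{GJ} also contains a comparison valid for $cn\log n$ steps in dimension $n$, with $c$ small. For general covariances, the ballistic limit was found in \cite{CPPS}. Fluctuations were found in \cite{BGH} for least squares with a smooth covariance, again on bounded intervals. On longer scales there are sample complexity bounds \cite{BGJ21}, and Dey \cite{Dey} recently obtained the limit law of Oja's algorithm after order $n\log n$ steps.

In fixed dimension, the strong approximation of Kurtz \cite{Kur} has constants that grow exponentially in time. This growth can be removed near a stable equilibrium \cite{Pro}, and, for weak errors of SGD, under strong convexity \cite{LW}. Slow limits are known along attracting manifolds \cite{LWA}. Another approach compares the transition densities of an elliptic Markov chain with those of a diffusion \cite{KMW,KKM}. These results do not cover summary statistics, which need not be Markov or have densities, and whose drift need not be stable or a gradient.

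We address both restrictions. Theorem~\ref{thm:main} couples $k$ summary statistics to a single diffusion with noise of size $\sqrt\delta$, with a bound that is polynomial in $k$ and in time. The error is smaller than the fluctuations themselves, so one coupling describes the ballistic phases, the diffusive phases and the passages between them. For fixed $k$ it lasts for $\delta^{-2+o(1)}$ steps. The drift may have saddles, cycles or chaotic regions. We ask only that the noise act in the directions that the drift does not contract. Theorem~\ref{thm:short} drops this condition, at the price of a constant exponential in time. It contains \cite[Theorem 2.3]{BGJ}, weakens its hypotheses, and supplies a rate.

The proof couples blocks of steps to Brownian motion by optimal transport. An unstable drift would amplify the resulting errors exponentially. We prevent this by steering the diffusion towards SGD through its own noise. The errors have very small mean, so the steering has small relative entropy even over long times, and it can be removed at the end. Steering of this kind is the method of generalized couplings from ergodic theory \cite{HMS,BKS}. The block estimate uses Lindeberg replacement in Wasserstein distance, as in Zhai \cite{Zha}. Martingale bounds close to our Lemma~\ref{lem:clt} appear in \cite{FKS}. We include a proof of the form we need, which allows singular covariances.

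Section~\ref{sec:pca} treats matrix PCA. There we find the law of the escape from a random start, and the critical window of the dynamical BBP transition. Section~\ref{sec:gmm} shows that the two-layer networks of \cite{BGJ} have non-degenerate noise at the critical step-size and finite signal-to-noise ratio, away from an explicit exceptional set. Section~\ref{sec:cov} treats general covariances with a growing family of statistics.

\section{Main result}\label{sec:main}

Let $Y_1,Y_2,\ldots$ be i.i.d.\ copies of a random vector $Y$, and let $L(\cdot,Y)$ be a loss on $\R^d$. Online SGD with step-size $0<\delta\le1/3$ is
\[
X_\ell=X_{\ell-1}-\delta\nabla L(X_{\ell-1},Y_\ell),
\]
with $X_0$ independent of the data. The summary statistics are a Borel map $\bu:\R^d\to\R^k$, followed until $\ell_E=\inf\{\ell:\bu(X_\ell)\notin E\}$ for a closed set $E\subset\R^k$. Fix $p\in(2,4]$ and $A\ge1$. The constants in the two theorems below depend only on $p$ and $A$. Everything else, including $k$, may vary with the dimension. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\E|Z|^p)^{1/p}$.

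The effective dynamics at noise level $\eps\in[\sqrt\delta,1]$ is
\begin{equation}\label{eq:sde}
dU_t=h(U_t)\,dt+\eps\,\sigma(U_t)\,dB_t,\qquad U_0=\bu(X_0),\qquad\sigma=\Sigma^{1/2}.
\end{equation}
The choice $\eps=1$ is the normalization of \cite{BGJ}. The choice $\eps=\sqrt\delta$ is the one for macroscopic statistics, and it retains the noise that a ballistic limit discards.

\begin{defn}\label{def:reg}
The pair $(h,\Sigma)$ is \textbf{regular} if $h$ is $A$-Lipschitz on $\R^k$, $|h|\le A$ on $E$, $\|\sigma\|_{\op}\le A$, and $\sigma$ is $\sL$-Lipschitz in Hilbert--Schmidt norm with $\eps\sL\le A$. It is \textbf{stabilizable} if, in addition, $\nabla h$ is $A$-Lipschitz in operator norm and
\begin{equation}\label{eq:stab}
\nabla h(u)+\nabla h(u)^T\preceq A\,\Sigma(u)-A^{-1}I\qquad\text{whenever }\operatorname{dist}(u,E)\le1/A.
\end{equation}
\end{defn}

The name comes from control theory. If $\Sigma$ is uniformly positive definite near $E$, then \eqref{eq:stab} holds for every drift after increasing $A$. If $h$ is contracting, it holds for every $\Sigma$.

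Let $D(x)$ be the projection of $\bu(x-\delta\nabla L(x,Y))-\bu(x)$ onto the closed unit ball. Put $s=\eps\sqrt\delta$, the size of the noise in one coordinate in one step.

\begin{defn}\label{def:closed}
The statistics are \textbf{$(\eta,\kappa)$-closed}, where $\eta\ge0$ and $\kappa\ge1$, if for all $x\in\bu^{-1}(E)$:
\begin{enumerate}
\item $\|D(x)\|_p\le As\sqrt k$;
\item $|\E D(x)-\delta h(\bu(x))|\le\delta\eps\eta$;
\item $\|D(x)-\E D(x)-s\,\sigma(\bu(x))\zeta\|_2\le s\eta$ for some centered vector $\zeta$ with covariance $I$ and $\|\zeta\|_p\le\kappa\sqrt k$.
\end{enumerate}
Here $\zeta$ is a measurable function of $x$, $Y$ and an independent $g\sim\cN(0,I_k)$.
\end{defn}

The law of $\zeta$ may depend on all of $x$. Lemma~\ref{lem:white} below shows that (3) follows from closure of the covariance. For an integer $N\ge1/\delta$, set
\[
\cE_N=\max_{\ell\le N\wedge\ell_E}|\bu(X_\ell)-U_{\ell\delta}|,\qquad T=N\delta,\qquad\Lambda=\log(1/\delta),\qquad\Delta=\kappa k^{3/2}\delta^{\frac12-\frac1p}\Lambda.
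\]

\begin{thm}\label{thm:main}
Let $\eps=\sqrt\delta$. Suppose that $(h,\Sigma)$ is stabilizable and $\bu$ is $(\eta,\kappa)$-closed. For every $N\ge1/\delta$ and $r\in(0,1]$, there is a coupling of SGD with \eqref{eq:sde} such that
\begin{equation}\label{eq:main}
\P\big(\cE_N>r\sqrt\delta\big)\le C\sqrt T\,\Big(\frac\eta r+\Big(\frac\Delta r\Big)^{p/2}+\sL\sqrt\delta\Big).
\end{equation}
In particular, if $\delta\to0$ with $k,\kappa,\sL$ bounded and $\eta=O(\sqrt\delta)$, then one can arrange that $\cE_N/\sqrt\delta\to0$ in probability whenever $N=o(\delta^{-p/2}\Lambda^{-p})$.
\end{thm}

\begin{thm}\label{thm:short}
Let $\eps\in[\sqrt\delta,1]$. Suppose that $(h,\Sigma)$ is regular and $\bu$ is $(\eta,\kappa)$-closed. For every $N\ge1/\delta$ and $r\in(0,1]$, there is a coupling such that
\[
\P(\cE_N>r\eps)\le Ce^{CT}\,\frac{\eta^2+\Delta^2}{r^2}.
\]
\end{thm}

Both theorems are proved in Section~\ref{sec:proof}.

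\begin{rem}
If $p=4$, $\kappa$ and $\sL$ are bounded, and $\eta=O(\sqrt{k\delta})$, then the horizon in Theorem~\ref{thm:main} is $N=o(\delta^{-2}k^{-6}\Lambda^{-4})$. This allows $k$ up to $\delta^{-1/6+o(1)}$. We do not claim that the power of $k$ is optimal.
\end{rem}

\subsection{Comparison to the weak limit theorem}

Only the first two moments of the increments need to close.

\begin{lem}\label{lem:white}
Suppose that for all $x\in\bu^{-1}(E)$, item (1) of Definition~\ref{def:closed} holds and
\[
|\E D(x)-\delta h(\bu(x))|\le\delta\eps\eta_0,\qquad\|s^{-2}\Cov D(x)-\Sigma(\bu(x))\|_{\op}\le\eta_0,
\]
where $0<\eta_0\le1/(2A)$. Then $\bu$ is $(C\sqrt k\,\theta,C/\theta)$-closed for every $\theta\in[\sqrt{\eta_0},1]$. If $\Sigma\succeq A^{-1}I$ on $E$, it is $(C\sqrt k\,\eta_0,C)$-closed.
\end{lem}

\begin{prop}\label{prop:bgj}
Suppose that $\delta_n\to0$ and that $\bu_n$ is asymptotically closable in the sense of \cite[Definition 2.2]{BGJ}. Then on each compact $E$, the hypotheses of Lemma~\ref{lem:white} hold for large $n$ with $p=4$, $\eps=1$, $A$ fixed and $\eta_0\to0$.
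\end{prop}

To recover \cite[Theorem 2.3]{BGJ}, let $h$ and $\sqrt\Sigma$ be locally Lipschitz and the limit non-explosive, as in its proof. Cut off $h$ and $\sigma$ outside a neighborhood of $E$, and take $\theta=\sqrt{\eta_0}\vee\delta^{1/8}$. Then $\eta,\Delta\to0$, and Theorem~\ref{thm:short} gives $\cE_N\to0$ in probability for bounded $T$. Weak convergence follows from continuity of \eqref{eq:sde} in its initial law, on letting $E$ increase to $\R^k$.

\subsection{Optimality}

For fixed $k$ and $\eta=O(\sqrt\delta)$, Theorem~\ref{thm:main} gives an error of order $\delta N^{1/p}\Lambda$ throughout its horizon. Only the logarithms can be improved, and \eqref{eq:stab} cannot be dropped.

\begin{prop}\label{prop:sharp}
There are examples with $k=1$, $\eps=\sqrt\delta$, $\sL=0$ and $A,\kappa$ bounded in which, for small $\delta$, every coupling satisfies the following.
\begin{enumerate}
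\item Given $N\in[\delta^{-1},\delta^{-p/2}]$, in a stabilizable example with $\eta=0$: $\P(\cE_N\ge\delta N^{1/p}/3)\ge1/2$.
\item In a stabilizable example with bounded noise and $\eta=\sqrt\delta$: $\P(\cE_N\ge1/2)\ge1/10$ at $N=\lceil\delta^{-2}\rceil$.
\item In an example with linear $h$, $\Sigma=0$ and $\eta=\sqrt\delta$: $\cE_N\ge1$ at $N=\lceil2\delta^{-1}\Lambda\rceil$.
\end{enumerate}
\end{prop}

\part{Examples}

In the examples $\delta$ is of order $1/n$, which is the critical scaling of \cite{BGJ}, and we take $\eps=\sqrt\delta$, $p=4$ and $n$ large. Coefficients are understood to be modified outside a neighborhood of $E$. Constants may depend on the model and on $E$, but not on $n$.

\section{Matrix PCA}\label{sec:pca}

\subsection{Model and background}
Let $Y=\lambda vv^T+W$, where $v\in\R^n$ is a unit vector and $W$ has i.i.d.\ standard Gaussian entries. Take $L(x,Y)=\|Y-xx^T\|_{\HS}^2$, $\delta=1/n$ and $X_0\sim\cN(0,I/n)$. Put $m=x\cdot v$ and $\varrho=|x|^2-m^2$. By \cite[Section 3.3]{BGJ}, $\sqrt n\,m$ converges over $O(n)$ steps to an Ornstein--Uhlenbeck process, which changes stability at $\lambda=1$.

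\subsection{Analysis}
In the variable $w=m/\sqrt\varrho$, one autonomous equation describes both sides of the transition for almost $n^2$ steps.

\begin{prop}\label{prop:pca}
Let $\lambda=\lambda_n\ge0$ be bounded and $N=o(n^2/\log^4n)$. SGD can be coupled to the solution of
\begin{equation}\label{eq:w}
dw_t=4w_t(\lambda-1-w_t^2)\,dt+\sqrt{8/n}\,(1+w_t^2)\,dB_t,\qquad w_0=w(X_0),
\end{equation}
so that $\sqrt n\max_{\ell\le N}|w(X_\ell)-w_{\ell/n}|$ and $\max_{\ell\le N}|\varrho(X_\ell)-1|$ tend to zero in probability. The following limits hold in law, locally uniformly in $t$.
\begin{enumerate}
\item If $\lambda>1$ is fixed, $\gamma=4(\lambda-1)$ and $t_n=(\log n)/(2\gamma)$, then for $t\in\R$,
\[
m(X_{\lfloor n(t_n+t)\rfloor})\to\frac{Ze^{\gamma t}}{\sqrt{1+Z^2e^{2\gamma t}/(\lambda-1)}},\qquad Z\sim\cN\Big(0,\frac\lambda{\lambda-1}\Big).
\]
\item If $\lambda=1+a/\sqrt n$, then $n^{1/4}m(X_{\lfloor n^{3/2}t\rfloor})\to M_t$ for $t\ge0$, where
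\[
dM_t=4M_t(a-M_t^2)\,dt+\sqrt8\,dB_t,\qquad M_0=0.
\]
\end{enumerate}
\end{prop}

Item (1) gives the asymptotics anticipated in \cite[Section 3.3]{BGJ}. Its analogue for Oja's algorithm is \cite[Theorem 3.6]{Dey}. Item (2) identifies the critical window.

\section{Two-layer networks for Gaussian mixtures}\label{sec:gmm}

\subsection{Model and background}
Draw a class from a fixed finite distribution. It determines a label $y\in\{0,1\}$ and a mean $\mu\in\R^q\times\{0\}\subset\R^n$, neither depending on $n$. Assume that both labels have positive probability. Given the class, let $\mathsf x\sim\cN(\mu,I/\lambda)$, with $0<\lambda<\infty$. For $v\in\R^K$ and $W_1,\ldots,W_K\in\R^n$, put $t_i=W_i\cdot\mathsf x$ and
\[
L=-y\,v\cdot t^++\log(1+e^{v\cdot t^+})+\frac\alpha2\Big(|v|^2+\sum_i|W_i|^2\Big),\qquad\delta=c_\delta/n,
\]
with $c_\delta>0$. The statistics are $v_i$, the projections $m_i\in\R^q$ of $W_i$, and the Gram matrix $R_{ij}=W_i^\perp\cdot W_j^\perp$, $i\le j$, of the remaining parts. This includes the binary and XOR mixtures of \cite[Sections 4--5]{BGJ}, at every fixed width $K$.

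\subsection{Analysis}
Let $\mathsf x^\parallel\in\R^q$ be the projection of $\mathsf x$. Put $z_i=t_i-m_i\cdot\mathsf x^\parallel$, $\pi=(1+e^{-v\cdot t^+})^{-1}-y$ and $f_i=\pi v_i\mathbf 1_{t_i>0}$, and define
\[
F_{v_i}=-\pi t_i^+-\alpha v_i,\qquad F_{m_i}=-f_i\mathsf x^\parallel-\alpha m_i,\qquad F_{R_{ij}}=-f_iz_j-f_jz_i-2\alpha R_{ij}+\frac{c_\delta}\lambda f_if_j.
\]

\begin{prop}\label{prop:gmm}
On $\mathcal O=\{R\succ0,\ v_i\ne0\text{ for all }i\}$, the functions $h=\E F$ and $\Sigma=\Cov F$ are smooth and $\Sigma\succ0$. For every compact $E\subset\mathcal O$, $N\ge1/\delta$ and $r\in(0,1]$, there is a coupling with
\begin{equation}\label{eq:ex}
\P\big(\cE_N>r\sqrt\delta\big)\le C\,\frac{\sqrt N\log^2n}{nr^2}.
\end{equation}
\end{prop}

The non-degeneracy is an effect of the critical step-size. Without the last term of $F_{R_{ij}}$, whose mean is the corrector of \cite{BGJ}, the statistic $v_i^2-|W_i|^2$ would carry no noise. The degenerate diffusions computed in \cite{BGJ} are at $\lambda=\infty$.

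\section{Single-index models with general covariance}\label{sec:cov}

\subsection{Model and background}
Let $a\sim\cN(0,K)$ in $\R^n$, where the spectrum of $K$ lies in a fixed interval $[\lambda_-,\lambda_+]\subset[0,\infty)$ and is otherwise arbitrary. Let $x_*$ be a unit vector, and let $\upsilon$ be an independent label noise with all moments finite. Take
\[
L=\psi(a\cdot x,a\cdot x_*,\upsilon)+\tfrac\alpha2|x|^2,\qquad\delta=c_\delta/n,
\]
where $f=\partial_1\psi$ has polynomial growth. Write $\mathsf X=[x,x_*]$. Then $z=\mathsf X^Ta$ has covariance $Q=\mathsf X^TK\mathsf X$. For $Q\succ0$, put
\[
\omega=(fQ^{-1}z,\ f^2)\in\R^3,\qquad\bar\omega(Q)=\E\omega,\qquad\Omega(Q)=\Cov\omega.
\]
The ballistic limit of such models is the infinite system of \cite{CPPS}.

\subsection{Analysis}
Let $\lambda_0$ be the midpoint of $[\lambda_-,\lambda_+]$, take $\lambda_1>\lambda_+-\lambda_0$, and put $\varphi_j=((K-\lambda_0I)/\lambda_1)^j$. For a small constant $\vartheta$ and a large constant $C_0$, the statistics are
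\[
q_j=\vartheta\,x\cdot\varphi_jx,\qquad m_j=x\cdot\varphi_jx_*,\qquad0\le j\le J=\lceil C_0\log n\rceil.
\]
Let $\mathsf s_j=x_*\cdot\varphi_jx_*$ and $\mathsf t_j=\delta\tr\varphi_j$. Multiplication by $K$ acts on these sequences by $(\sK q)_j=\lambda_0q_j+\lambda_1q_{j+1}$. Thus $Q_j=\mathsf X^TK\varphi_j\mathsf X$ has entries $(\sK q)_j/\vartheta$, $(\sK m)_j$ and $(\sK\mathsf s)_j$, and $Q_0=Q$. Define a matrix $\sG$ with three columns, and a matrix $\Gamma$ with $2\times2$ blocks, by
\begin{align*}
\sG\omega&=\big(-2\omega_1\sK q-2\vartheta\omega_2\sK m+\vartheta\omega_3\sK\mathsf t,\ -\omega_1\sK m-\omega_2\sK\mathsf s\big),\\
\Gamma_{ij}&=\diag(2\vartheta,1)\,(Q_{i+j}-Q_iQ^{-1}Q_j)\,\diag(2\vartheta,1).
\end{align*}
We keep the coordinates of index at most $J$, and replace $q_j,m_j$ by zero for $j>J$. Then $\sG$ and $\Gamma$ are functions of $u=(q,m)$. Let $\Pi$ be the Hilbert--Schmidt projection onto $\{0\preceq M\preceq C_0I\}$, and set
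\begin{equation}\label{eq:cov-coef}
h=-\alpha(2q,m)+\sG\bar\omega,\qquad\Sigma=\sG\Omega\sG^T+\bar\omega_3\Pi(\Gamma)+\sqrt\delta\,I.
\end{equation}

\begin{prop}\label{prop:cov}
Let $\mathcal Q$ be a compact set of positive definite matrices on which $\Omega\succ0$. Fix $R<\infty$, and let $E=\{\bu(x):|x|\le R,\ Q\in\mathcal Q\}$. For suitable $\lambda_1,\vartheta,C_0$, there are couplings with the following properties, uniformly in $K$ and $x_*$.
\begin{enumerate}
\item For $N\ge1/\delta$ and $r\in(0,1]$, $\P(\cE_N>r\sqrt\delta)\le Ce^{CT}r^{-2}n^{-1/2}\log^5n$.
\item If also $\alpha+\lambda\bar\omega_1(Q)>0$ on $[\lambda_-,\lambda_+]\times\mathcal Q$, then $\sqrt n\,\cE_N\to0$ in probability for $N=o(n^{3/2}/\log n)$.
\end{enumerate}
\end{prop}

The population Hessian is $\alpha I+\bar\omega_1K$ plus a matrix of rank at most two. The condition in (2) therefore concerns only its bulk, and permits saddles. The condition $\Omega\succ0$ holds for $\psi=\frac12(\phi(z_1)-\phi_*(z_2)-\upsilon)^2$ with non-degenerate Gaussian $\upsilon$ and non-constant $\phi\in C^1$. Indeed, if a linear combination of the entries of $\omega$ is constant, its coefficients of $\upsilon^2$ and $\upsilon$ show that it is trivial. We do not know whether the exponent $3/2$ is optimal.

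\part{Proofs}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:short}}\label{sec:proof}

\subsection*{Notation}
Here $f\lesssim g$ means $f\le Cg$ with $C=C(p,A)$. All constructions are conditional on $X_0$, and we may assume $\bu(X_0)\in E$ and $\eta\le1$. We call the setting of Theorem~\ref{thm:short} Case I and that of Theorem~\ref{thm:main} Case II. Blocks have $b\ge1$ steps and duration $\tau=b\delta$, where
\begin{equation}\label{eq:b}
k\tau\Lambda\le r^2\le1.
\end{equation}
There are $J=\lceil N/b\rceil$ blocks, so $J\tau\le2T$. Put
\begin{equation}\label{eq:rho}
\chi=\begin{cases}k\tau&\text{in Case I},\\ k^{p/2}\delta^{p/2-1}+k\delta\sL^2\tau&\text{in Case II},\end{cases}\qquad\rho^2=\eta^2+\chi+\kappa^pk^{p+1}b\,(\Lambda/b)^{p/2}.
\end{equation}
In both cases $k\delta+k\eps^2\sL^2\tau\lesssim\chi$. The following bound in the quadratic Wasserstein distance is proved in Section~\ref{sec:tech}.

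\begin{lem}\label{lem:clt}
Let $\zeta_1,\ldots,\zeta_b$ be martingale differences in $\R^k$, with conditional covariance $I$ and conditional $L^p$ norm at most $\kappa\sqrt k$. Let $M_\ell$ be deterministic $k\times k$ matrices with $\|M_\ell\|_{\op}\le1$. Then
\[
\cW_2^2\Big(\sum_\ell M_\ell\zeta_\ell,\ \cN\Big(0,\sum_\ell M_\ell M_\ell^T\Big)\Big)\lesssim\kappa^pk^{p+1}b^2\Big(\frac{\log2b}b\Big)^{p/2}.
\]
\end{lem}

\subsection{Coupling over one block}

We first define a process that follows the statistics for as long as the hypotheses apply. Let $g_\ell$ be i.i.d.\ $\cN(0,I_k)$, independent of the data, and let $y_0=\bu(X_0)$. Call $\ell$ \emph{good} if $y_i=\bu(X_i)\in E$ for all $i\le\ell$. If $\ell-1$ is good, let $y_\ell=y_{\ell-1}+D(X_{\ell-1})$, computed with $Y_\ell$. Otherwise let $y_\ell=y_{\ell-1}+\delta h(y_{\ell-1})+s\sigma(y_{\ell-1})g_\ell$. By Definition~\ref{def:closed}, in either case
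\begin{equation}\label{eq:rec}
y_\ell=y_{\ell-1}+\delta h(y_{\ell-1})+\delta\eps\beta_\ell+s\xi_\ell,\qquad\xi_\ell=\sigma(y_{\ell-1})\zeta_\ell+\nu_\ell.
\end{equation}
Here $|\beta_\ell|\le\eta$, and $\zeta_\ell,\nu_\ell$ are martingale differences. Conditionally on the past, $\zeta_\ell$ has covariance $I$, and $\|\zeta_\ell\|_p\lesssim\kappa\sqrt k$, $\|\xi_\ell\|_p\lesssim\sqrt k$, $\|\nu_\ell\|_2\le\eta$.

\begin{lem}\label{lem:block}
Let $X_0=x\in\bu^{-1}(E)$. One can couple $(Y_\ell,g_\ell)_{\ell\le b}$ with a Brownian motion on $[0,\tau]$, measurably in $x$, so that the solution $V$ of \eqref{eq:sde} from $y_0$ satisfies
\begin{equation}\label{eq:block}
\E|y_b-V_\tau|^2\lesssim\tau\eps^2\rho^2,\qquad|\E(y_b-V_\tau)|\lesssim\tau\eps\rho.
\end{equation}
\end{lem}

\begin{proof}
We linearize both processes about the solution $\phi$ of $\dot\phi=h(\phi)$ from $y_0$. Since $|h(y_0)|\le A$ and $h$ is Lipschitz, $|\dot\phi|\lesssim1$ on $[0,1]$. Write $\hat\phi_\ell=\phi_{\ell\delta}$, so that $\hat\phi_\ell-\hat\phi_{\ell-1}=\delta h(\hat\phi_{\ell-1})+O(\delta^2)$. In the linearization we use only the martingale and covariance properties in \eqref{eq:rec}, and the unconditional bounds
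\begin{equation}\label{eq:weak}
\|\xi_\ell\|_p\lesssim\sqrt k,\qquad\|\beta_\ell\|_p+\|\nu_\ell\|_2\lesssim\eta+\sqrt{k\delta}.
\end{equation}

Put $z_\ell=y_\ell-\hat\phi_\ell$. Burkholder's inequality, whose constant is dimension-free, gives $\|\sum_{i\le\ell}\xi_i\|_p\lesssim\sqrt{kb}$ for $\ell\le b$. By Gronwall's inequality, $\|z_\ell\|_p\lesssim\eps\sqrt{k\tau}$. Let $H_\ell=0$ in Case I and $H_\ell=\nabla h(\hat\phi_{\ell-1})$ in Case II, and put
\[
R_\ell=h(y_{\ell-1})-h(\hat\phi_{\ell-1})-H_\ell z_{\ell-1}.
\]
Always $|R_\ell|\lesssim|z_{\ell-1}|$. In Case II also $|R_\ell|\lesssim|z_{\ell-1}|^2$, and so $|R_\ell|^2\lesssim|z_{\ell-1}|^p$. In both cases $\E|R_\ell|^2\lesssim\eps^2\chi$.

Let $\Psi_\ell=(I+\delta H_b)\cdots(I+\delta H_{\ell+1})$ and $M_\ell=\Psi_\ell\sigma(\hat\phi_{\ell-1})$. These matrices are deterministic and have bounded operator norm. Solving the recursion for $z_\ell$ gives
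\begin{equation}\label{eq:lin}
y_b=\phi_\tau+s\sum_\ell M_\ell\zeta_\ell+\mathsf M+\mathsf R,
\end{equation}
where
\[
\mathsf M=s\sum_\ell\Psi_\ell\big[(\sigma(y_{\ell-1})-\sigma(\hat\phi_{\ell-1}))\zeta_\ell+\nu_\ell\big],\qquad\mathsf R=\delta\sum_\ell\Psi_\ell\big[R_\ell+\eps\beta_\ell+O(\delta)\big].
\]
The terms of $\mathsf M$ are martingale differences, and $\E|(\sigma(y_{\ell-1})-\sigma(\hat\phi_{\ell-1}))\zeta_\ell|^2\le\sL^2\E|z_{\ell-1}|^2\lesssim\chi$. Using also $\delta\le\eps\sqrt\delta$, we obtain
\begin{equation}\label{eq:MR}
\E\mathsf M=0,\qquad\E|\mathsf M|^2\lesssim\tau\eps^2(\eta^2+\chi),\qquad\E|\mathsf R|^2\lesssim\tau^2\eps^2(\eta^2+\chi).
\end{equation}

The sequence $V_{\ell\delta}$ also satisfies \eqref{eq:rec}. With $t_0=(\ell-1)\delta$, take $\zeta_\ell'=\delta^{-1/2}(B_{\ell\delta}-B_{t_0})$ and
\[
\beta'_\ell=\frac1{\delta\eps}\int_{t_0}^{\ell\delta}(h(V_t)-h(V_{t_0}))\,dt,\qquad\nu'_\ell=\frac1{\sqrt\delta}\int_{t_0}^{\ell\delta}(\sigma(V_t)-\sigma(V_{t_0}))\,dB_t.
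\]
The bounds \eqref{eq:weak} follow from $\|\sigma\|_{\HS}\le A\sqrt k$, $\|V_t-V_{t_0}\|_p\lesssim s\sqrt k$ and $\eps\sL\le A$. Hence \eqref{eq:lin}--\eqref{eq:MR} hold for $V_\tau$, with the same $\phi$ and $M_\ell$.

Couple $\sum M_\ell\zeta_\ell$ and $\sum M_\ell\zeta'_\ell$ optimally. Then sample the data and the Brownian path from their conditional laws given the respective sums. Optimal plans can be chosen measurably in their marginals \cite[Corollary 5.22]{Vil}. By Lemma~\ref{lem:clt} and $\log2b\le2\Lambda$,
\[
s^2\,\E\Big|\sum M_\ell(\zeta_\ell-\zeta_\ell')\Big|^2\lesssim\tau\eps^2\rho^2.
\]
Subtracting the two expansions gives the first bound in \eqref{eq:block}. Only the terms $\mathsf R$ have non-zero mean, which gives the second.
\end{proof}

\subsection{Concatenating the blocks}

Call block $j\ge0$ \emph{active} if $jb$ is good. The active blocks form an initial segment. Let $\mathcal G_j$ be generated by $X_0$, $(Y_\ell,g_\ell)_{\ell\le jb}$ and $(B_t)_{t\le j\tau}$, and write $\E_j=\E[\,\cdot\mid\mathcal G_j]$. Given $\mathcal G_j$, sample block $j$ by Lemma~\ref{lem:block} with $x=X_{jb}$ if it is active, and sample its data and Brownian increments independently otherwise. The conditional marginals do not depend on $\mathcal G_j$. So the data are i.i.d., and $B$ is a Brownian motion in the filtration generated at time $t$ by $\mathcal G_{\lfloor t/\tau\rfloor}$ and $(B_{t'})_{t'\le t}$. We use the usual augmentation of this filtration.

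Let $V$ start at $y_0$, solve \eqref{eq:sde} within blocks, and be reset to $y_{(j+1)b}$ at the end of each active block $j$. It is adapted and right-continuous. Its jump $d_j$ at time $(j+1)\tau$ satisfies
\[
\E_j|d_j|^2\lesssim\tau\eps^2\rho^2,\qquad|\E_jd_j|\lesssim\tau\eps\rho.
\]

Suppose that an adapted process $e(t)$ starts at zero and has the same jumps as $V$. Suppose also that within blocks it is an It\^o process whose drift and diffusion coefficient are $O(|e(t)|)$, the latter in Hilbert--Schmidt norm. Write $e_j=e(j\tau)$ and $\bar e_j=e((j+1)\tau-)$. Then $\E_j|\bar e_j-e_j|^2\lesssim\tau|e_j|^2$, and by Cauchy--Schwarz,
\begin{align}
\E_j|e_{j+1}|^2&=\E_j|\bar e_j|^2+2\langle e_j,\E_jd_j\rangle+2\E_j\langle\bar e_j-e_j,d_j\rangle+\E_j|d_j|^2\notag\\
&\le\E_j|\bar e_j|^2+C\tau\eps\rho|e_j|+C\tau\eps^2\rho^2.\label{eq:step}
\end{align}

The next lemma controls the paths inside blocks. Let $\phi^j$ solve $\dot\phi=h(\phi)$ from $y_{jb}$.

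\begin{lem}\label{lem:fill}
Let $Z$ be a process on the same probability space that solves the SDE in \eqref{eq:sde} within each block, for some Brownian motion. Outside an event of probability $O(T(\Delta/r)^p)$, we have $y_\ell=\bu(X_\ell)$ for $\ell\le N\wedge\ell_E$, and in every active block $j<J$,
\[
\max_{\ell\le b}|y_{jb+\ell}-\phi^j_{\ell\delta}|\lesssim r\eps,\qquad\sup_{0\le t<\tau}|Z_{j\tau+t}-\phi^j_t|\lesssim|Z_{j\tau}-y_{jb}|+r\eps.
\]
\end{lem}

\begin{proof}
At a good index, the projection in $D$ has an effect with conditional probability at most $(As\sqrt k)^p$. Summing over $Jb\le2N$ steps gives $O(T\Delta^p)$ and proves the first claim.

Put $x=r/\sqrt\delta$, so that $sx=r\eps$ and $kb\le x^2/\Lambda$. The probability that $|\xi_\ell|>x/\Lambda$ for some $\ell\le Jb$ is $\lesssim N(\sqrt k\Lambda/x)^p\le T(\Delta/r)^p$. After truncation at this level, the conditional means of the $\xi_\ell$ sum over a block to $O(bk\Lambda/x)=O(x)$.

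By \cite[Theorem 3.4]{Pin}, a Euclidean martingale with increments bounded by $a$, and total conditional variance at most $v$, reaches norm $t$ with probability at most $2\exp(-t^2/(2v+2at/3))$. Apply this to the centered truncated variables, with $a=2x/\Lambda$, $v=Cx^2/\Lambda$ and $t=C'x$. For large $C'$ the probability is at most $2\delta^2$.

A continuous martingale $M$ with $\tr\langle M\rangle\le v$ reaches norm $t$ with probability at most $2e^{-t^2/2v}$, because $\cosh(\theta|M|)e^{-\theta^2\tr\langle M\rangle/2}$ is a supermartingale. For the martingale part of $Z$ over a block, $v=A^2k\eps^2\tau\le A^2r^2\eps^2/\Lambda$. It therefore exceeds $C'r\eps$ with probability at most $2\delta^2$.

A union bound over blocks costs $O(T\delta)$, and $\delta\le\Delta^p$. Off these events both estimates follow from Gronwall's inequality, since the remaining errors in a block total $O(\eps\tau+\delta\tau)=O(r\eps)$.
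\end{proof}

\subsection{Conclusion of the proofs}

In both theorems it suffices to bound $\P(\cE_N>Cr\eps)$ for $r$ below a small constant, and then divide $r$ by a constant.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:short}}]
We may assume $\eta,\Delta\le r$. Take $b=\lfloor\Delta^2/(k\delta\Lambda)\rfloor=\lfloor\kappa^2k^2\delta^{-2/p}\Lambda\rfloor$. Then \eqref{eq:b} holds, the last term of $\rho^2$ is $O(k\tau)$, and $\rho^2\lesssim\eta^2+\Delta^2$.

Let $U$ solve \eqref{eq:sde} with the Brownian motion $B$, and put $e=V-U$. By It\^o's formula, $\E_j|\bar e_j|^2\le(1+C\tau)|e_j|^2$. By \eqref{eq:step}, $(1+C\tau)^{-j}(|e_j|^2+\eps^2\rho^2)$ is a non-negative supermartingale for large $C$. Thus
\[
\P\Big(\max_{j\le J}|e_j|>r\eps\Big)\le e^{2CT}\rho^2/r^2.
\]
In an active block $e_j=y_{jb}-U_{j\tau}$. Lemma~\ref{lem:fill} with $Z=U$ finishes the proof, since on its event every step up to $N\wedge\ell_E$ belongs to an active block.
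\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Write the right side of \eqref{eq:main} as $C\Theta$. We may assume that $\Theta$ is small, so that $\eta,\Delta\le r$ and $\delta\sL^2\le1/(4A)$. Take $b=\lfloor r^2/(k\delta\Lambda)\rfloor\ge1$. Substituting in \eqref{eq:rho} gives
\begin{equation}\label{eq:rho2}
\rho^2\lesssim\eta^2+r^2\delta\sL^2+r^2(\Delta/r)^p,\qquad\text{so}\qquad\sqrt T\rho/r\lesssim\Theta.
\end{equation}

\emph{Steering.} Define $\tilde U$, started at $y_0$, by
\[
d\tilde U_t=h(\tilde U_t)\,dt+\sqrt\delta\,\sigma(\tilde U_t)\,d\tilde B_t,\qquad d\tilde B_t=dB_t+c_t\,dt,\qquad c_t=\frac A{2\sqrt\delta}\,\sigma(\tilde U_t)(V_t-\tilde U_t)\mathbf 1_{t<t_*}.
\]
Here $t_*$ is the first time that $\operatorname{dist}(\tilde U_t,E)\ge1/A$ or $|V_t-\tilde U_t|\ge1/(4A^2)$. The coefficients are locally Lipschitz before $t_*$ and $c$ is bounded, so $\tilde U$ is well defined. Put $e(t)=V_t-\tilde U_t$ for $t\le t_*$. After $t_*$, let $e$ solve $de=-e\,dt$ within blocks and continue to receive the jumps $d_j$. Then \eqref{eq:step} applies to $e$.

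Before $t_*$, Taylor's theorem and \eqref{eq:stab} bound the drift of $|e|^2$ by
\[
2\langle e,\nabla h(\tilde U)e\rangle+A|e|^3-A\langle e,\Sigma(\tilde U)e\rangle+\delta\sL^2|e|^2\le-\frac{|e|^2}{2A}.
\]
The same bound on the drift holds after $t_*$. Hence $\E_j|e(j\tau+t)|^2\le\exp(-t/2A)|e_j|^2$ for $t<\tau$. By \eqref{eq:step} and Young's inequality,
\[
\E_j|e_{j+1}|^2\le\Big(1-\frac\tau{8A}\Big)|e_j|^2+C\tau\delta\rho^2.
\]
Sum this over $j$, and also apply the maximal inequality to the non-negative supermartingale $|e_j|^2+C(J-j)\tau\delta\rho^2$. This gives
\begin{equation}\label{eq:energy}
\E\int_0^{J\tau}|c_t|^2dt\lesssim\frac\tau\delta\sum_{j<J}\E|e_j|^2\lesssim T\rho^2,\qquad\P\Big(\max_{j\le J}|e_j|>r\sqrt\delta\Big)\lesssim\frac{T\rho^2}{r^2}.
\end{equation}

\emph{Removing the steering.} By Girsanov's theorem, $\tilde B$ is a Brownian motion on $[0,J\tau]$ under a measure $\tilde\P$, and the relative entropy of $\P$ with respect to $\tilde\P$ is $\frac12\E\int|c_t|^2dt$. By Pinsker's inequality, the law of $\tilde B$ under $\P$ is within $C\sqrt T\rho$ of Wiener measure in total variation. On an extension of the space there is therefore a Brownian motion $B^*$ with $\P(B^*\ne\tilde B\text{ on }[0,J\tau])\lesssim\sqrt T\rho$.

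Let $U$ solve \eqref{eq:sde} with $B^*$. This is the required coupling. The Euler approximations of $U$ and $\tilde U$ are the same functionals of $B^*$ and $\tilde B$. They converge in probability, since the coefficients are Lipschitz and each driver is a continuous semimartingale. So $U=\tilde U$ on $[0,J\tau]$, almost surely on $\{B^*=\tilde B\}$.

\emph{The stopping time.} Work on the event that $U=\tilde U$, that $\max_j|e_j|\le r\sqrt\delta$, and that the conclusions of Lemma~\ref{lem:fill} hold for both $V$ and $U$. By \eqref{eq:rho2} and \eqref{eq:energy}, its complement has probability $O(\Theta+\Theta^2)=O(\Theta)$.

Suppose that block $j<J$ is active and $t_*\ge j\tau$. Then $V_{j\tau}=y_{jb}$ and $|U_{j\tau}-y_{jb}|=|e_j|\le r\sqrt\delta$. Within this block, $V$ and $U$ stay within $Cr\sqrt\delta$ of $\phi^j$, which stays within $C\tau\le Cr^2$ of $y_{jb}\in E$. As $r$ is small, $t_*\ge(j+1)\tau$. By induction these estimates hold in all active blocks. Together with the bound on $y$ in Lemma~\ref{lem:fill}, they give $\cE_N\lesssim r\sqrt\delta$.
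\end{proof}

\section{Proofs of the comparison and optimality statements}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:white}}]
Let $\xi=(D-\E D)/s$, $S=(\Cov\xi+\theta^2I)^{1/2}$ and $\zeta=S^{-1}(\xi+\theta g)$. Then $\zeta$ is centered, has covariance $I$, and satisfies $\|\zeta\|_p\lesssim\sqrt k/\theta$. Moreover $\xi-\sigma\zeta=(S-\sigma)\zeta-\theta g$, and $\|S-\sigma\|_{\op}\le\|S^2-\Sigma\|_{\op}^{1/2}\le\sqrt2\,\theta$. This proves the first claim. For the second take $\theta=0$. Then $S^2\succeq I/(2A)$ and $\|S-\sigma\|_{\op}\le\sqrt A\,\eta_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bgj}}]
Write $\Phi=\E L$, $H=L-\Phi$, $\mathsf V=\Cov\nabla H$ and $\mathsf J=\nabla\bu$. Constants may depend on $k$ and $E$. On the preimage of the closed $1$-neighborhood of $E$, the hypotheses of \cite{BGJ} give
\begin{gather*}
\|\nabla^2u_i\|_{\op}\lesssim\delta^{-1/2},\qquad\|\nabla^3u_i\|_{\op}+|\nabla\Phi|\lesssim1,\qquad\|\nabla H\|_8+\|\mathsf J\nabla H\|_4\lesssim\delta^{-1/2},\\
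\|\langle\nabla^2u_i,\nabla H^{\otimes2}-\mathsf V\rangle\|_2=o(\delta^{-3/2}),\\
-\mathsf J\nabla\Phi+\tfrac\delta2\langle\nabla^2\bu,\mathsf V\rangle=h+o(1),\qquad\delta\mathsf J\mathsf V\mathsf J^T=\Sigma+o(1).
\end{gather*}
In particular $|\mathsf J\nabla\Phi|\lesssim\delta^{-1/2}$. Hence $S=\delta|\mathsf J\nabla L|+C\delta^{3/2}|\nabla L|^2$ has $\|S\|_4\lesssim\sqrt\delta$.

Expand $\bu$ along the segment from $x$ to $x-\delta\nabla L$, stopped when $\bu$ has moved by distance one. The derivative bounds hold on the stopped segment. For large $C$ this gives $|D|\le S$, and shows that the segment is not stopped on $\{S<1\}$. Let
\[
D_2=-\delta\mathsf J\nabla L+\tfrac{\delta^2}2\nabla^2\bu(\nabla L,\nabla L),\qquad|D_2|\le S.
\]
Then $|D-D_2|\lesssim\delta^3|\nabla L|^3+S\mathbf 1_{S\ge1}$, which is $O(\delta^{3/2})$ in $L^1$ and $O(\delta)$ in $L^2$. The listed bounds give $\E D_2=\delta(h+o(1))$ and $\|D_2-\E D_2+\delta\mathsf J\nabla H\|_2=o(\sqrt\delta)$. Thus $\E D=\delta(h+o(1))$ and $\Cov D=\delta(\Sigma+o(1))$, uniformly on $\bu^{-1}(E)$.
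\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
Take $\bu(x)=x_1$ and $X_0=0$. In (1) and (2) take $E=\R$, $h=0$ and $\Sigma=1$, so that $U=\sqrt\delta B$.

(1) Let $L=-Yx_1$, with $Y$ symmetric. Let $|Y|=N^{1/p}$ with probability $1/N$, and otherwise let $|Y|$ be the constant in $[0,1]$ that gives variance one. Then $\E|Y|^p\le2$, $\delta|Y|<1$ and $\eta=0$. With probability at least $1-1/e$, some step of SGD has size $\delta N^{1/p}$. With probability tending to one, all $N$ steps of $U$ are smaller than a third of this. On both events $\cE_N\ge\delta N^{1/p}/3$.

(2) Let $L=-(Y+\delta)x_1$, with $Y$ a uniform sign. Then $\bu(X_N)$ and $U_T$ converge in law to $\cN(1,1)$ and $\cN(0,1)$. So $\P(\cE_N\ge1/2)\ge\P(\bu(X_N)>3/4)-\P(U_T>1/4)$, whose limit exceeds $0.19$.

(3) Let $L=-x_1^2/2-\delta x_1$, $E=[-1,1]$, $h(u)=u$ and $\Sigma=0$. Then $U=0$, while $\bu(X_\ell)=\delta((1+\delta)^\ell-1)$ leaves $E$ before step $2\delta^{-1}\Lambda$.
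\end{proof}

\section{Proofs for the examples}

In each example we show that the unprojected increment $D_0$ of $\bu$ has an expansion
\begin{equation}\label{eq:exp}
D_0=\delta(F+G),\qquad\|F\|_4=O(1),\qquad\|G\|_4=O(\sqrt\delta),\qquad|\E G|=O(\delta).
\end{equation}

\begin{lem}\label{lem:crit}
Let $k$ be fixed and $\mathcal O\subset\R^k$ be open. Suppose that \eqref{eq:exp} holds with $\E F=h(\bu)$ and $\Cov F=\Sigma(\bu)$, that $h,\Sigma$ are smooth, and that $\Sigma\succ0$, all uniformly in $n$ and locally uniformly on $\mathcal O$. Then \eqref{eq:ex} holds for every compact $E\subset\mathcal O$. It also holds in new coordinates given by a smooth diffeomorphism $\Xi$ of $\mathcal O$, with coefficients $\nabla\Xi\,h$ and $\nabla\Xi\,\Sigma\,\nabla\Xi^T$. (Points outside $\mathcal O$ are sent outside $\Xi(\mathcal O)$.)
\end{lem}

\begin{proof}
The first claim is the case $\Xi=\mathrm{id}$. The projected increment $D$ of $\Xi\circ\bu$ satisfies $|D|\lesssim|D_0|$ and $|D-\nabla\Xi\,D_0|\lesssim|D_0|^2$. For small $D_0$ this is Taylor's theorem, and otherwise it follows from $|D|\le1$. So Lemma~\ref{lem:white} applies with $\eta_0=O(\sqrt\delta)$, and gives $\eta=O(\sqrt\delta)$ and $\kappa=O(1)$. In the new coordinates, take a smooth compactly supported cutoff $\chi_0$ equal to one near $E$. The coefficients $\chi_0h$ and $\chi_0\Sigma+(1-\chi_0)I$ are stabilizable with $A,\sL=O(1)$. Now \eqref{eq:main} gives \eqref{eq:ex}.
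\end{proof}

\subsection{Matrix PCA}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:pca}}]
Put $R^2=m^2+\varrho$. We have $\nabla L=-4\lambda mv+4R^2x+\mathsf g$, where $\mathsf g\sim\cN(0,8R^2I+8xx^T)$. With $\perp$ denoting projection orthogonal to $v$, the increment of $(m,\varrho)$ is $\delta(F+G)$, where
\begin{align*}
F&=\big(4m(\lambda-R^2)-\mathsf g\cdot v,\ -8R^2(\varrho-1)-2\mathsf g\cdot x^\perp\big),\\
G&=\big(0,\ \delta|\mathsf g^\perp|^2-8R^2+16\delta R^4\varrho+8\delta R^2\mathsf g\cdot x^\perp\big).
\end{align*}
The moments of a Gaussian quadratic form give \eqref{eq:exp}. Also $\Cov F=8R^2\diag(1,4\varrho)+8(m,2\varrho)^{\otimes2}$ is positive definite for $\varrho>0$. Apply Lemma~\ref{lem:crit} in the coordinates $(w,\varrho)$. Since $R^2=\varrho(1+w^2)$ and $\nabla w\cdot(m,2\varrho)=0$,
\[
h=\big(4w(\lambda-1-w^2),\ -8\varrho(1+w^2)(\varrho-1)\big),\qquad\Sigma_{11}=8(1+w^2)^2.
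\]
By L\'evy's characterization, the first coordinate of $U$ solves \eqref{eq:w} until $U$ leaves $E$.

Take $E=[-3w_*,3w_*]\times[1/2,2]$ with $w_*^2=1+\sup\lambda_n$, and fix $\epsilon\in(0,1/4)$. On the strips $w_*\le|w|\le2w_*$ and $\epsilon\le|\varrho-1|\le2\epsilon$, the drift of the relevant coordinate points inward and has size at least some $c>0$. To cross a strip outward during $[t,t']$, its martingale part must move by at least $c(1+t'-t)$, after decreasing $c$. This forces an oscillation of at least $c/2$ on some interval $[i,i+1]$. The quadratic variation grows at rate $O(1/n)$, so a crossing before time $n$ has probability $O(ne^{-c'n})$. Since $U_0\to(0,1)$, with probability tending to one $U$ stays in $\{|w|\le2w_*,\ |\varrho-1|\le2\epsilon\}$ up to time $n$. Then \eqref{eq:ex}, with $r\to0$ slowly, gives $\ell_E>N$ and both assertions about the coupling. As $m=w\sqrt\varrho$, it remains to prove (1) and (2) for $w_t$.

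For (2), $M^n_t=n^{1/4}w_{\sqrt nt}$ solves $dM^n=4M^n(a-(M^n)^2)\,dt+\sqrt8(1+(M^n)^2/\sqrt n)\,dB$, and $M^n_0\to0$. The coefficients converge locally uniformly to those of the stated equation, which is locally Lipschitz and non-explosive. This proves (2).

For (1), fix $t_0$. In the same way, $\sqrt n\,e^{-\gamma t_0}w_{t_0}$ converges in law to $Z_0+\sqrt8\int_0^{t_0}e^{-\gamma t}dB_t$, with $Z_0$ an independent standard Gaussian. As $t_0\to\infty$, this tends to a centered Gaussian of variance $1+4/\gamma=\lambda/(\lambda-1)$. The flow of the drift $\gamma w-4w^3$ is
\[
\varphi_t(w)=we^{\gamma t}\big(1+w^2(e^{2\gamma t}-1)/(\lambda-1)\big)^{-1/2}.
\]
Put $\mathsf d_t=w_t-\varphi_{t-t_0}(w_{t_0})$. The drift has derivative at most $\gamma$, so $e^{-2\gamma(t-t_0)}(\mathsf d_t^2+C/n)$ is a supermartingale until $|w_t|$ reaches $3w_*$. For fixed $S$ and $\epsilon$,
\[
\P\Big(\sup_{t_0\le t\le t_n+S}|\mathsf d_t|>\epsilon\Big)\le C\epsilon^{-2}e^{2\gamma(S-t_0)}+o(1).
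\]
Insert $e^{\gamma t_n}=\sqrt n$ in the formula for $\varphi$. Letting $n\to\infty$ and then $t_0\to\infty$ proves (1).
\end{proof}

\subsection{Gaussian mixtures}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gmm}}]
We have $\nabla_{W_i}L=f_i\mathsf x+\alpha W_i$. So the increment is $\delta(F+G)$, where the only non-zero entries of $G$ are
\[
G_{R_{ij}}=f_if_j\big(\delta|\mathsf x^\perp|^2-c_\delta/\lambda\big)+\delta\alpha(f_iz_j+f_jz_i)+\delta\alpha^2R_{ij}.
\]
Split $\mathsf x^\perp$ into its projection on the span of the $W_i^\perp$ and the remainder. The first part has bounded moments. The second is independent of the bounded variables $f_i$, and its squared norm has law $\lambda^{-1}\chi^2_{n-q-K}$. This proves \eqref{eq:exp}.

On $\mathcal O$, given the class, $(\mathsf x^\parallel,t)$ has a positive Gaussian density that is smooth in $(m,R)$. For fixed $(\mathsf x^\parallel,t,y)$, the vector $F$ is smooth in the statistics, with derivatives of polynomial growth. Hence $h$ and $\Sigma$ are smooth.

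Suppose that $\sum a_iF_{v_i}+\sum b_i\cdot F_{m_i}+\sum_{i\le j}c_{ij}F_{R_{ij}}$ is almost surely constant. After dropping deterministic terms it has the form $-\pi P_1+\pi^2P_0$. Here $P_1$ is linear in $(\mathsf x^\parallel,t)$ on each orthant of $t$, neither $P_0$ nor $P_1$ depends on $y$, and
\[
P_0=\frac{c_\delta}\lambda\sum_{i\le j}c_{ij}v_iv_j\mathbf 1_{t_i>0}\mathbf 1_{t_j>0}.
\]
Both vanish on the negative orthant, so the constant is zero. Since $\pi\ne0$, we get $P_1=\pi P_0$ almost everywhere, for both labels. The two values of $\pi$ differ by one, so $P_0=P_1=0$. The orthants with one, and then two, positive coordinates give $c_{ij}=0$ for all $i\le j$. On the orthant where only $t_i$ is positive, we now have $P_1=a_it_i+v_ib_i\cdot\mathsf x^\parallel$, so $a_i=0$ and $b_i=0$. Thus $\Sigma\succ0$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\subsection{General covariance}

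\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cov}}]
Here $k=2(J+1)=O(\log n)$. The norms $\|\varphi_j\|_{\op}$ decay geometrically, so $E$, $\mathsf s$ and $\mathsf t$ are bounded uniformly in $n$. Both $|x|$ and $Q$ are functions of $\bu(x)$, so $\bu^{-1}(E)=\{|x|\le R,\ Q\in\mathcal Q\}$.

\emph{Regularity.} Differentiating the Gaussian density shows that $\bar\omega$ and $\Omega$ are smooth in $Q\succ0$. Multiply $h$ and $\Sigma-\sqrt\delta I$ by a smooth cutoff in $|u|^2$ and $Q$, equal to one on a fixed neighborhood of $E$. Since $\sG$ is affine in $u$ and $\|\sK\|_{\op}\le\lambda_0+\lambda_1$, the function $h$ and its first two derivatives are bounded uniformly in $n$. So is $\|\Sigma\|_{\op}$. Each coordinate of $u$ enters $O(k)$ of the blocks $Q_{i+j}$, and $\Pi$ is $1$-Lipschitz. Hence $\Sigma$ is $O(\sqrt k)$-Lipschitz in Hilbert--Schmidt norm. As $\Sigma\succeq\sqrt\delta I$, we may take $\sL=O(\sqrt k\,\delta^{-1/4})$, and $(h,\Sigma)$ is regular.

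\emph{Closure.} One step is $x\mapsto(1-\delta\alpha)x-\delta fa$. Decompose $a=K\mathsf XQ^{-1}z+a^\perp$, where $a^\perp$ is independent of $(z,\upsilon)$ and has covariance $K-K\mathsf XQ^{-1}\mathsf X^TK$. Let $\sG^\circ,\Gamma^\circ$ denote $\sG,\Gamma$ computed with the true values of $q_j,m_j$ for $j>J$. For large $C_0$, they differ from $\sG,\Gamma$ by $O(\delta^2)$ in Hilbert--Schmidt norm. The increment is $\delta(F+G)$, with
\begin{gather*}
F=-\alpha(2q,m)+\sG^\circ\omega-f\mathsf Z,\qquad\mathsf Z=\big(2\vartheta\,a^\perp\!\cdot\varphi_jx,\ a^\perp\!\cdot\varphi_jx_*\big)_{j\le J},\\
G_{m_j}=0,\qquad G_{q_j}=\vartheta\delta f^2\big(a\cdot\varphi_ja-\tr K\varphi_j\big)+\delta\alpha^2q_j+2\vartheta\delta\alpha f\,a\cdot\varphi_jx.
\end{gather*}
The variable $a\cdot\varphi_ja-\tr K\varphi_j$ is a centered quadratic form in $a^\perp$ of size $O(\sqrt n\|\varphi_j\|_{\op})$, plus a term of size $O(\|\varphi_j\|_{\op})$, in $L^8$. The quadratic form is independent of $f$. Summing over $j$ gives \eqref{eq:exp}.

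The vector $\mathsf Z$ is Gaussian, independent of $(z,\upsilon)$, and has covariance $\Gamma^\circ$. For large $C_0$, $\Pi(\Gamma^\circ)=\Gamma^\circ$. Therefore $\E F=h+O(\delta^2)$, and $S=(\Cov F+\sqrt\delta I)^{1/2}$ satisfies $\|S-\sigma\|_{\HS}=O(\delta)$. For $y\in\R^k$,
\[
\langle y,F-\E F\rangle=\langle(\sG^\circ)^Ty,\omega-\bar\omega\rangle-f\langle y,\mathsf Z\rangle.
\]
The two terms are uncorrelated. Each has $L^4$ norm at most a constant times its $L^2$ norm, because $\Omega$ and $\E f^2$ are bounded below on $\mathcal Q$. So $\zeta=S^{-1}(F-\E F+\delta^{1/4}g)$ has covariance $I$ and coordinates bounded in $L^4$. Finally $F-\E F-\sigma\zeta=(S-\sigma)\zeta-\delta^{1/4}g$ and $|D-D_0|\le|D_0|^2$. Thus $\bu$ is $(\eta,\kappa)$-closed with $\eta=O(\sqrt k\,\delta^{1/4})$ and $\kappa=O(1)$. Theorem~\ref{thm:short} gives (1).

\emph{Stabilizability.} The truncated shift has norm at most one, so $\langle y,\sK y\rangle/|y|^2\in[\lambda_0-\lambda_1,\lambda_0+\lambda_1]$. Under the hypothesis of (2), choose $\lambda_1$ so that $\alpha+\lambda\bar\omega_1\ge2c>0$ on this interval, for $Q$ near $\mathcal Q$. For $y=(y_q,y_m)$ and $u$ near $E$,
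\[
\nabla h\,y=-\big(2(\alpha+\bar\omega_1\sK)y_q+2\vartheta\bar\omega_2\sK y_m,\ (\alpha+\bar\omega_1\sK)y_m\big)+\sG\,(\nabla_u\bar\omega)\,y.
\]
For small $\vartheta$ it follows that $\langle y,\nabla h\,y\rangle\le-c|y|^2+C|\sG^Ty||y|$. By \eqref{eq:cov-coef}, $|\sG^Ty|^2\lesssim\langle y,\Sigma y\rangle$, so Young's inequality gives \eqref{eq:stab}. Theorem~\ref{thm:main} now bounds $\P(\cE_N>r\sqrt\delta)$ by
\[
C\sqrt T\big(r^{-1}n^{-1/4}\log^{1/2}n+r^{-2}n^{-1/2}\log^5n\big).
\]
If $T=o(\sqrt n/\log n)$, this tends to zero for some $r\to0$, which proves (2).
\end{proof}

\section{Proof of the Wasserstein estimate}\label{sec:tech}

The replacement scheme follows \cite{Zha}. The one-step bound uses the comparison of $\cW_2$ with the $\dot H^{-1}$ norm from \cite{Pey}. The determinant argument is the elliptical potential lemma of stochastic regression; see \cite{LaiWei}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clt}}]
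Put $C_\ell=4k^2I+\sum_{i>\ell}M_iM_i^T$ and $a_\ell=\|C_\ell^{-1/2}M_\ell\|_{\HS}$, so that $a_\ell^2\le1/(4k)$. We have
\begin{equation}\label{eq:det}
1+a_\ell^2\le\frac{\det C_{\ell-1}}{\det C_\ell}\le e^{a_\ell^2},\qquad\text{hence}\qquad\sum_\ell a_\ell^2\le2\log\frac{\det C_0}{\det C_b}\le2k\log2b.
\end{equation}
Let $\bar\zeta_\ell=\zeta_\ell\mathbf 1\{a_\ell|\zeta_\ell|\le1\}$ and $\mathsf m=(\kappa^pk^{1+p/2})^{1/2}$. Write $\E'$ for expectation given the past, and drop the index $\ell$. By Cauchy--Schwarz, $\E'|\zeta|^{1+p/2}\le\mathsf m$. Since $2<1+p/2\le3$,
\begin{equation}\label{eq:trunc}
|\E'\bar\zeta|+a\|\E'\bar\zeta\bar\zeta^T-I\|_{\op}+a^2\E'|\bar\zeta|^3\le3\mathsf m\,a^{p/2},\qquad\E'|\zeta-\bar\zeta|^2\le\kappa^pk^{p/2}a^{p-2}.
\end{equation}

\emph{One step.} Let $G\sim\gamma=\cN(0,C_\ell)$ and $g\sim\cN(0,I)$ be independent of everything else. Let $\mu$ and $\nu$ be the conditional laws of $G+M\bar\zeta$ and $G+Mg$. We claim that
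\begin{equation}\label{eq:one}
\cW_2(\mu,\nu)\lesssim\mathsf m\,a^{p/2}.
\end{equation}
Let $P_y$ be the density of $\cN(y,C_\ell)$ with respect to $\gamma$. With $\beta=\langle y,C_\ell^{-1}y\rangle$,
\[
\|P_y-1-\langle C_\ell^{-1}y,\cdot\rangle\|_{L^2(\gamma)}^2=e^\beta-1-\beta\le\beta^2e^\beta.
\]
For $\xi\in\{\bar\zeta,g\}$, define the vector field $w_\xi=\int_0^1\E'[M\xi\,P_{tM\xi}]\,dt$. For $f\in C_c^\infty$,
\[
\E'f(G+M\xi)-\E'f(G)=\int\langle w_\xi,\nabla f\rangle\,d\gamma.
\]
At $y=tM\xi$ we have $\beta\le a^2|\xi|^2$. Hence
\[
w_\xi(x)=M\E'\xi+\tfrac12M\,\E'[\xi\xi^T]\,M^TC_\ell^{-1}x+\mathsf r_\xi(x),\qquad\|\mathsf r_\xi\|_{L^2(\gamma)}\le a^2\,\E'\big[|\xi|^3e^{a^2|\xi|^2/2}\big].
\]
For $\xi=g$, the last bound is $O(a^2k^{3/2})=O(\mathsf m\,a^{p/2})$, since $a^2\le1/(4k)$. The map $x\mapsto M^TC_\ell^{-1}x$ has $L^2(\gamma)$ norm $a$. So by \eqref{eq:trunc}, $w=w_{\bar\zeta}-w_g$ satisfies $\|w\|_{L^2(\gamma)}\lesssim\mathsf m\,a^{p/2}$.

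By \eqref{eq:det}, $\nu\ge\gamma/2$. The path $\mu_t=(1-t)\nu+t\mu$ solves the continuity equation with velocity $v_t=w\,d\gamma/d\mu_t$, and $\|v_t\|^2_{L^2(\mu_t)}\le2\|w\|^2_{L^2(\gamma)}/(1-t)$. Any such path satisfies $\cW_2(\mu_0,\mu_1)\le\int_0^1\|v_t\|_{L^2(\mu_t)}dt$ \cite[Theorem 8.3.1]{AGS}. This proves \eqref{eq:one}.

\emph{Summation.} Let $\lambda_\ell$ be the law of $\sum_{i\le\ell}M_i\bar\zeta_i$ convolved with $\cN(0,C_\ell)$. By \eqref{eq:one} and joint convexity of $\cW_2^2$, we have $\cW_2(\lambda_\ell,\lambda_{\ell-1})\lesssim\mathsf m\,a_\ell^{p/2}$. Removing the extra $\cN(0,4k^2I)$ from $\lambda_0$ and from $\lambda_b$ costs at most $2k^{3/2}$ each. To remove the truncation, split $\sum M_\ell(\zeta_\ell-\bar\zeta_\ell)$ into a martingale and a sum of conditional means, and apply \eqref{eq:trunc}. The distance in the lemma is therefore at most a constant times
\[
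k^{3/2}+\mathsf m\sum_\ell a_\ell^{p/2}+\Big(\kappa^pk^{p/2}\sum_\ell a_\ell^{p-2}\Big)^{1/2}.
\]
By H\"older's inequality and \eqref{eq:det}, $\sum a_\ell^\theta\le b^{1-\theta/2}(2k\log2b)^{\theta/2}$ for $0<\theta\le2$. Taking $\theta=p/2$ and $\theta=p-2$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{BGH} K. Balasubramanian, P. Ghosal and Y. He. High-dimensional scaling limits and fluctuations of online least-squares SGD with smooth covariance. arXiv:2304.00707.
\bibitem{BGJ21} G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22 (2021).
\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030.
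\bibitem{BKS} O. Butkovsky, A. Kulik and M. Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{CPPS} E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. \emph{Inf. Inference} 13 (2024).
\bibitem{Dey} A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914.
\bibitem{FKS} X. Fang, Y. Koike and Z.-Y. Su. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.
\bibitem{GJ} R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.
\bibitem{HMS} M. Hairer, J. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149 (2011).
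\bibitem{JJS} A. Jagannath, T. Jones-McCormick and V. Sarangian. High-dimensional limit theorems for SGD: Momentum and adaptive step-sizes. Preprint, 2025.
\bibitem{KKM} V. Konakov, D. Kucher and E. Mammen. Strong invariance principles for diffusions, Markov chains and their perturbations. arXiv:2606.11142.
\bibitem{KMW} V. Konakov, E. Mammen and J. Woerner. Statistical convergence of Markov experiments to diffusion limits. \emph{Bernoulli} 20 (2014).
\bibitem{Kur} T. Kurtz. Strong approximation theorems for density dependent Markov chains. \emph{Stochastic Process. Appl.} 6 (1978).
\bibitem{LaiWei} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10 (1982).
\bibitem{LW} L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. Preprint, 2022.
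\bibitem{LWA} Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.
\bibitem{Pey} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994).
\bibitem{Pro} A. Prodhomme. Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861.
\bibitem{Ran} P. Rangriz. Limit theorems for stochastic gradient descent in high-dimensional single-layer networks. arXiv:2511.02258.
\bibitem{SS} D. Saad and S. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52 (1995).
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
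\bibitem{Zha} A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170 (2018).
\end{thebibliography}

\end{document}
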